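# BEYOND THE LOCAL WINDOW: ALL-HORIZON BOUNDS FOR ADAMW MOMENTUM RECOVERY UNDER SMOOTH GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting AdamW with its second moment $v$ and a zeroed first moment $m$, the rule REBUILD_M, is known to change the validation loss by $O(\eta)$ for $O(1/\eta)$ updates. We bound its effect at every horizon. We fix the dimension and decay rates $\beta_1^2<\beta_2$. For the first $T/\eta$ updates only, we assume that learning rates are of order $\eta$ and that the stochastic gradient has a smooth positive density with bounded first moments and bounded scores. No convexity or stability is assumed. The recovered and uninterrupted runs can then be coupled to coincide forever after this window, with probability $1-O(\sqrt\eta)$. Their expected losses differ by $O(\sqrt\eta)$ uniformly in time, for every bounded loss with bounded first and second derivatives. No rule that saves only the weights and $v$ has a better worst-case rate. One randomized bit per parameter, which fits in the unused sign bit of $v$, improves both bounds to $O(\eta)$. Its coupling rate is minimax-optimal among one-bit rules without shared randomness. With fixed smooth batches and $v$ bounded below, the same bit lowers the $O(\eta)$ bound on the original window to $O(\eta^2)$ in expectation.

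## 1 Introduction

A run restored from a checkpoint usually continues long after the optimizer has forgotten its saved moments. Anonymous (2026) study AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) checkpoints that omit the first moment. Their Proposition 1 shows that REBUILD_M is minimax-optimal given $v$ when all branches receive the same gradients. Their Proposition 2 lets each branch follow its own gradients. Under local regularity, it gives an $O(\eta)$ loss perturbation for $h\le T/\eta$ updates, with a constant that grows exponentially in $T$.

A scalar example shows why that guarantee stops. Take noiseless gradients $-\tanh\theta$, no weight decay, $\theta_0=0$ and $m_0<0$. The uninterrupted run moves to $+\infty$, while REBUILD_M stays at zero, however small $\eta$ is. Gradient noise would move both runs off the ridge, although it might send them to different sides. Two questions follow: *how much of a momentum reset survives arbitrarily long noisy training, and can a checkpoint of the same size leave less?*

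We answer both by comparing the laws of the two runs. The reset moves a weight by $O(\eta)$, whereas $n$ noisy updates spread it over a distance of order $\eta\sqrt n$. Noise can therefore hide the reset before an instability amplifies it. The difficulty is that each gradient entry drives three state variables, and all three must be matched exactly.

We prove three results, with fixed dimension and $\beta_1^2<\beta_2$ throughout:

- **A guarantee without a horizon.** Under smooth noise and learning rates of order $\eta$ on an initial window, REBUILD_M changes the expected value of a bounded smooth loss by $O(\sqrt\eta)$ at all times. A one-bit rule with the same floating-point payload achieves $O(\eta)$ (Theorem 1).
- **Matching lower bounds under gradient feedback.** In the same model, the rate $\sqrt\eta$ is optimal among all rules that save only $(\theta,v)$. The one-bit rule is rate-optimal in total variation among one-bit rules without shared randomness (Theorem 2).
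- **One more order on the original window.** For fixed smooth batches and $v$ bounded below, the one-bit rule has expected loss perturbation $O(\eta^2)$ for $h\le T/\eta$ (Proposition 3).

| Rule | $h\le T/\eta$, fixed smooth batches | All $h$, smooth noise, expected loss |
|---|---|---|
| REBUILD_M | $O(\eta)$ (Anonymous, 2026) | $\Theta(\sqrt\eta)$ in the worst case |
| ONE_BIT_M | $O(\eta^2)$ in expectation | $O(\eta)$ |

## 2 Recovery Rules and Noisy Continuation

**Dynamics.** Fix $0<\beta_1<\sqrt{\beta_2}<1$, $\epsilon\ge0$, weight decay $\lambda\ge0$ and a source clock $t_0\ge 0$. The state $X_k=(\theta_k,m_k,v_k)\in\mathbb R^{3d}$ evolves coordinatewise by

$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
\theta_k&=(1-\eta_k\lambda)\theta_{k-1}-A_k\frac{m_k}{\sqrt{v_k}+e_k},
\end{aligned}\tag{1}
$$

where $A_k=\eta_k\sqrt{1-\beta_2^{t_0+k}}/(1-\beta_1^{t_0+k})$ and $e_k=\epsilon\sqrt{1-\beta_2^{t_0+k}}$. Put

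$$\rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad C_\star=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\rho^2)}.$$

A state is *covered* if $m_i^2\le C_\star v_i$ for every $i$. By Cauchy–Schwarz, (1) preserves coverage for arbitrary gradients (Anonymous, 2026, Appendix C.6). In particular, every state reached from zero moments is covered. We take a covered source $X_0$ with all $v_{0,i}>0$.

**Rules.** The run $X^F$, called FULL, starts from $X_0$. The recovered run $X^R$ starts from a covered state $(\theta_0,\widehat m,v_0)$. The coordinates of $\widehat m$ are independent of each other and of future noise. Write

$$W_i=\frac{\widehat m_i-m_{0,i}}{\sqrt{v_{0,i}}},\qquad |W_i|\le2\sqrt{C_\star}.$$

REBUILD_M takes $\widehat m=0$. **ONE_BIT_M** draws independent signs $\sigma_i$ when saving, and restores

$$\widehat m_i=\sigma_i\sqrt{C_\star v_{0,i}},\qquad \Pr(\sigma_i=1)=\frac12\Big(1+\frac{m_{0,i}}{\sqrt{C_\star v_{0,i}}}\Big).\tag{2}$$

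Coverage makes this a valid probability, and $\mathbb EW_i=0$. The checkpoint stores $\theta_0$ and the numbers $\sigma_iv_{0,i}$, so in a signed floating-point format it has the size of a REBUILD_M checkpoint. Our analysis is in exact arithmetic.

**Conditions on the initial window.** Fix $T,\ell,B>0$, and let $0<\eta\le\min\{1,T\}$ with $\eta\lambda\le1/2$. For $k\le T/\eta$ we assume:

- **(S)** $\ell\eta\le\eta_k\le\eta$.
- **(N)** Given the past, $g_k$ has density $p_k(\cdot\mid\theta_{k-1})$. The function $p_k$ is positive and $C^2$ in $(g,\theta)$. For all $\theta$ and $i$,

$$\int|g_i|\,p_k\,dg\le B,\qquad \max\Big\{\int\frac{(\partial_{g_i}p_k)^2}{p_k}dg,\ \int\frac{(\partial_{\theta_i}p_k)^2}{p_k}dg,\ \int|\partial_{\theta_i}^2p_k|\,dg\Big\}\le B^2.$$

After the window, both runs follow the same arbitrary Markov transitions. The schedule, the objective and even the optimizer may change.

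Condition (N) allows state-dependent noise and infinite variance. It holds for a gradient on one of finitely many random minibatches plus Gaussian noise of fixed positive variance, if the minibatch gradients and their first two derivatives are continuous and bounded. Indeed, the four integrals are bounded for each batch and are convex in $p_k$. Sampling from a finite dataset alone does not satisfy (N).

The bounds in (N) need only hold locally. Coverage gives $\|\theta_k\|_\infty\le\|\theta_0\|_\infty+T\sqrt{C_\star}/(1-\beta_1)$ on the window. Outside a neighborhood of this cube, we may compose $p_k$ with a smooth coordinatewise clamp of $\theta$.

## 3 Recovery at Every Horizon

Let $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. We measure recovery by the distance between the entire futures,

$$\mathrm{TV}_n=\mathrm{TV}\big(\mathrm{Law}(X_k^R)_{k\ge n},\ \mathrm{Law}(X_k^F)_{k\ge n}\big).$$

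The law of $X^R$ includes the randomness of $\widehat m$. Some coupling makes the runs identical from update $n$ onward with probability $1-\mathrm{TV}_n$. It need not be the coupling that shares batches.

**Theorem 1 (all-horizon recovery).** *Assume the setting of Section 2, including (S) and (N). There are $C,c>0$, depending only on $\beta_1,\beta_2,\epsilon,T,\ell,B$ and an upper bound on $\max_iv_{0,i}$, such that for every integer $1\le n\le T/\eta$,*

$$\mathrm{TV}_n\le C\sum_{i=1}^d\Big(\frac{|\mathbb EW_i|}{\sqrt n}+\frac{\mathbb EW_i^2}{n}\Big)+Cd\,e^{-cn}.\tag{3}$$

*In particular, $\mathrm{TV}_n\le Cd/\sqrt n$ for REBUILD_M and $\mathrm{TV}_n\le Cd/n$ for ONE_BIT_M. If $L$ is $C^2$ and $|L|,|\partial_iL|,|\partial_i^2L|\le1$ for all $i$, then*

$$\sup_{h\ge0}\big|\mathbb EL(\theta_h^R)-\mathbb EL(\theta_h^F)\big|\le\begin{cases}Cd\sqrt\eta&\text{for REBUILD\_M},\\ Cd\,\eta&\text{for ONE\_BIT\_M}.\end{cases}\tag{4}$$

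The theorem needs no lower bound on $v$ along the run, and it allows $\epsilon=0$. Beyond the window, (3) controls every event, such as the basin finally reached or the occurrence of a loss spike.

**How noise absorbs the reset.** We use the realized gradients as coordinates. The state is then an explicit function of them, and the objective enters only through their density.

For almost every triple of consecutive gradient entries, the map to the resulting $(\theta_i,m_i,v_i)$ has a nonzero Jacobian. A small change to such a triple can move $\theta_i$ while leaving both moments unchanged. Spreading a displacement $\delta$ over order $n$ triples costs $O(|\delta|/(\eta\sqrt n))$ in total variation. The reset has $\delta=O(\eta)$, which gives the first term of (3).

A second round of smoothing makes the law linear in $W_i$ up to an error $O(1/n)$. Unbiased rounding cancels the linear term. Appendix A gives the proof.

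## 4 What a Retained Bit Is Worth

**Limits for arbitrary decoders.** A *keep-$v$ rule* maps $(\theta_0,v_0)$ to any law on future trajectories. A *one-bit rule* also receives one bit computed from the source. Its encoder and decoder may randomize, but share no randomness. Both kinds of rule may know the training model and need not run AdamW.

**Theorem 2 (lower bounds).** *Let $d=1$, $\lambda=0$ and $\eta_k=\eta$. Fix $\epsilon,v_0>0$ and $0<\mu\le\sqrt{C_\star v_0}$. There are $c>0$ and two time-independent gradient models satisfying (N) with the following properties.*

*(a) In the first model, let $L=\tanh$. For all sufficiently small $\eta$, there are $\theta_0$ and $h$ such that the expected losses of FULL at update $h$, from $m_0=-\mu$ and from $m_0=0$, differ by at least $c\sqrt\eta$. Hence REBUILD_M errs by at least $c\sqrt\eta$ at $m_0=-\mu$, and every keep-$v$ rule errs by at least $c\sqrt\eta/2$ at one of the two sources.*

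*(b) In the second model, let $\theta_0=0$ and $n\ge1$. Over the sources $m_0\in\{-\mu,0,\mu\}$, every keep-$v$ rule has worst-case $\mathrm{TV}_n\ge c/\sqrt n$. Every one-bit rule has worst-case $\mathrm{TV}_n\ge c/n$.*

The first model is unbiased stochastic gradient training on a fixed smooth ridge. Part (a) shows that an $O(\eta)$ bound for REBUILD_M cannot hold at all horizons under (S) and (N). With Theorem 1, it also shows that REBUILD_M remains minimax-optimal given $v$, in rate, when each branch generates its own gradients. The proofs are in Appendix B.

**The original window.** The bit also helps when there is no gradient noise.

**Proposition 3 (second-order local recovery).** *Replace (N) by $g_k=G_k(\theta_{k-1})$, with deterministic maps $G_k$ shared by both runs, and keep (S). Suppose that, uniformly in $\eta$ and $k\le T/\eta$:*

- *$v^F_{k,i}\ge\underline v>0$ for all $i$;*
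- *on balls of a fixed radius about $\theta^F_{k-1}$ and $\theta_k^F$ respectively, $G_k$ and $L$ are $C^2$ and bounded together with their first two derivatives.*

*Let $\Delta L_h=L(\theta_h^R)-L(\theta_h^F)$. For sufficiently small $\eta$ and all $h\le T/\eta$,*

$$|\Delta L_h|\le C\eta\quad\text{surely},\qquad|\mathbb E\Delta L_h|\le C\big(\eta\|\mathbb EW\|+\eta^2\big),$$

*where $C$ is independent of $\eta$ and $h$. In particular, $\mathbb E\Delta L_h=O(\eta^2)$ for ONE_BIT_M.*

The proof, in Appendix C, combines unbiasedness with a first-order expansion of the kind used by Anonymous (2026).

## 5 Related Work

**Recovery of optimizer state.** The coverage envelope, REBUILD_M and the geometric bound on the reset input are due to Anonymous (2026). Their response theorem is pathwise and needs no noise. Theorem 1 adds a noise assumption and compares laws, which is what allows it to remove the horizon.

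Liu & Li (2026) linearize AdamW's response to a gradient shock over a fixed horizon. Lin & Sun (2026) measure recovery from sub-bit summaries and analyze it under common gradients. Zhang et al. (2026) give shared-gradient bounds for compressed moments. Sun et al. (2026) bound regret after recovery from stale layers, for convex losses. Wang & Ning (2026) prove long residence of stochastic AdamW near stable equilibria, with decay rates tending to one. We know of no earlier time-uniform comparison of recovered and uninterrupted AdamW without convexity or stability.

**Rounding and smoothing.** Unbiased rounding is standard (Gupta et al., 2015; Alistarh et al., 2017). Dettmers et al. (2022) already reuse the sign bit of $v$, for extra precision. Spreading a shift over many noisy steps underlies coupling by change of measure (Arnaudon et al., 2006) and privacy amplification by iteration (Feldman et al., 2018). Our auxiliary coins are a form of splitting (Nummelin, 1978), which Bally & Rey (2016) and Rey (2024) use to regularize small-step Markov schemes. The transport step uses the flow method of Moser (1965). The part specific to AdamW is the three-step control of the weight together with both moments, which change by order one at every update.

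## 6 Conclusion

Under smooth gradient noise on an initial window, deleting AdamW's first moment has a worst-case effect of order $\sqrt\eta$ on expected bounded smooth losses, over all horizons. One unbiased bit per parameter lowers the bound to $O(\eta)$ at the same floating-point payload.

These gains concern laws and expectations. A single realization of ONE_BIT_M can be farther from FULL than REBUILD_M is. The constants are not explicit, and we do not claim that the factor $d$ is optimal, so the bounds are not numerical certificates for large models. The one-bit lower bound is proved for total variation only. We have run no experiments.

## A Proof of the All-Horizon Bound

**Conventions.** Fix a coordinate $i$. Let $\mathbf e^\theta$ and $\mathbf e^m$ be the unit vectors of $\theta_i$ and $m_i$ in state space. All states have $v>0$, but need not be covered. All updates lie in the window, and are numbered from the start of the segment under discussion. Constants depend only on the quantities listed in Theorem 1. By (S),

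$$\ell\sqrt{1-\beta_2}\le A_k/\eta\le1/(1-\beta_1).$$

For finite measures, write $\mathsf H(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$ for the Hellinger distance. It does not increase under a common pushforward, denoted by $\#$. For masses at most one, $\|\mu-\nu\|_1\le2\mathsf H(\mu,\nu)$.

If two $J$-step processes have conditional laws within $\mathsf H$-distance $\varepsilon$ after every common past, their joint laws are within $\varepsilon\sqrt J$. This holds because the affinity $1-\mathsf H^2/2$ of the joint laws is at least $(1-\varepsilon^2/2)^J$ when $\varepsilon^2\le2$.

### A.1 Gradients as coordinates

Given a starting state $x$, equation (1) makes $X_k$ a function of $g_{1:k}$. Feed the same gradients to a perturbed start. Starting from $x+\delta\mathbf e^\theta$ adds $\delta\prod_{l\le k}(1-\eta_l\lambda)\,\mathbf e^\theta$ to $X_k$. Starting from $x+w\sqrt{v_i}\,\mathbf e^m$, where $v_i$ belongs to $x$, gives

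$$X_k^w=X_k+wa_k\mathbf e^\theta+w\beta_1^k\sqrt{v_i}\,\mathbf e^m,\qquad a_k=-\sum_{j\le k}\frac{A_j\beta_1^j\sqrt{v_i}}{\sqrt{v_{j,i}}+e_j}\prod_{l=j+1}^k(1-\eta_l\lambda).\tag{5}$$

Since $v_{j,i}\ge\beta_2^jv_i$, we have $|a_k|\le C\eta\sum_j\rho^j\le C\eta$.

**Lemma 4 (likelihood).** *Let $a_k$ be any functions of $g_{1:k}$ with $|a_k|\le\bar a$. Let*

$$q^w(g)=\prod_{k=1}^Np_k\big(g_k\mid\theta_{k-1}(g)+wa_{k-1}(g)\mathbf e_i\big),$$

*where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^d$, and let dots denote derivatives in $w$. Then*

$$\mathsf H(q^w,q^{w'})\le C\bar a\sqrt N|w-w'|,\qquad\|\dot q^0\|_1\le C\bar a\sqrt N,\qquad\|q^w-q^0-w\dot q^0\|_1\le C\bar a^2Nw^2.$$

*Proof.* Each $q^w$ is a probability density. The last bound in (N) makes $p_k$ differentiable in $\theta_i$ as an element of $L^1$, so $\int\partial_{\theta_i}p_k\,dg=0$. Under $q^w$, the scores $s_k=a_{k-1}\partial_{\theta_i}p_k/p_k$ are therefore martingale differences, with $\mathbb Es_k^2\le B^2\bar a^2$. Moreover,

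$$\dot q^w=q^w\sum_ks_k,\qquad\ddot q^w=q^w\Big[\Big(\sum_ks_k\Big)^2-\sum_ks_k^2+\sum_ka_{k-1}^2\frac{\partial^2_{\theta_i}p_k}{p_k}\Big].$$

Thus $\|\dot q^w\|_1$ and $2\|\partial_w\sqrt{q^w}\|_2$ are at most $B\bar a\sqrt N$, and $\|\ddot q^w\|_1\le3B^2\bar a^2N$. Integrate in $w$. ∎

### A.2 Three gradients control one coordinate

Consider a block of three updates from a state $y$. Let $\Phi_y(g)$ be its endpoint and $q_y(g)$ the density of its gradients. Write $z=(g_{1,i},g_{2,i},g_{3,i})$, and drop the index $i$ from the moments. The final weight is $\pi\theta_i-\eta U$, where

$$\pi=\prod_{l=1}^3(1-\eta_l\lambda),\qquad U=\sum_{k=1}^3c_ku_k,\qquad u_k=\frac{m_k}{\sqrt{v_k}+e_k},\qquad c_k=\frac{A_k}\eta\prod_{l=k+1}^3(1-\eta_l\lambda).$$

Collect the incoming moments and the coefficients in $\alpha=(m,v,c_{1:3},e_{1:3})$. Let $\mathcal K_r$ be the compact set defined by

$$|m|+\sqrt v\le r,\qquad c_k\in\big[\tfrac14\ell\sqrt{1-\beta_2},\,(1-\beta_1)^{-1}\big],\qquad e_k\in[0,\epsilon].$$

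We fix

$$\gamma=\beta_2^{3/2},\qquad\bar\gamma=\max\{7/8,(1+\gamma)/2\},\qquad r=12B/(\bar\gamma-\gamma).$$

On $\{z_1\ne0\}$ all three second moments are positive. There we define

$$\mathcal J_\alpha(z)=\det\frac{\partial(U,m_3,v_3)}{\partial z},\qquad\mathcal G_\kappa(\alpha)=\{z:\ |z_1|\ge\kappa,\ |z|\le1/\kappa,\ |\mathcal J_\alpha(z)|\ge\kappa\}.$$

**Lemma 5 (nondegeneracy).** *There is a constant $\kappa>0$ such that $z\in\mathcal G_\kappa(\alpha)$ with probability at least $1/2$ under $q_y$, whenever $\alpha\in\mathcal K_r$.*

*Proof.* We first show that $\mathcal J_\alpha\ne0$ almost everywhere. Since $u_3$ is a function of $(m_3,v_3)$, we may replace $U$ in the determinant by $\widetilde U=c_1u_1+c_2u_2$, which does not involve $z_3$. The other two rows are

$$(1-\beta_1)(\beta_1^2,\beta_1,1)\qquad\text{and}\qquad2(1-\beta_2)(\beta_2^2z_1,\beta_2z_2,z_3).$$

Hence $\mathcal J_\alpha$ is affine in $z_3$, with slope $2\beta_1(1-\beta_1)(1-\beta_2)(\partial_1-\beta_1\partial_2)\widetilde U$. The operator $\partial_1-\beta_1\partial_2$ annihilates $m_2$, so

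$$(\partial_1-\beta_1\partial_2)\widetilde U=c_1u_1'(z_1)-c_2\frac{(1-\beta_2)\,m_2\,(\beta_2z_1-\beta_1z_2)}{\sqrt{v_2}\,(\sqrt{v_2}+e_2)^2}.$$

Fix $z_1\ne0$. The last term is analytic in $z_2$, is not identically zero, and tends to zero as $|z_2|\to\infty$. The slope is therefore a nonconstant analytic function of $z_2$, and its zeros are isolated. Fubini's theorem gives the claim.

Next, the Lebesgue measure of $\{|z|\le12B\}\setminus\mathcal G_\kappa(\alpha)$ tends to zero as $\kappa\to0$, uniformly on $\mathcal K_r$. Otherwise, take a violating sequence with $\kappa_j\to0$ and $\alpha_j\to\alpha$. For almost every $z$ we have $\mathcal J_{\alpha_j}(z)\to\mathcal J_\alpha(z)\ne0$, and dominated convergence gives a contradiction.

Finally, given the past, each $z_k$ has density at most $\frac12\int|\partial_{g_i}p_k|\,dg\le B/2$. So $z$ has density at most $(B/2)^3$. Markov's inequality gives $\Pr(|z|>12B)\le1/4$, and a small enough $\kappa$ completes the proof. ∎

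**Auxiliary coins.** Let $\phi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put

$$\zeta_{\alpha,\kappa}(z)=\phi\big(|z_1|/\kappa\big)\,\phi\big(|\mathcal J_\alpha(z)|/\kappa\big)\,\phi\big(1/(\kappa|z|)\big).$$

This smooth function equals one on $\mathcal G_\kappa(\alpha)$ and is supported in $\mathcal G_{\kappa/2}(\alpha)$. Set $\psi_y=\zeta_{\alpha,\kappa}^2$ if $\alpha\in\mathcal K_r$, and $\psi_y=0$ otherwise. Note that $\psi_y$ does not depend on the weights of $y$.

After each block, toss a coin that shows heads with probability $\psi_y(z)$. The coins do not affect training.

**Lemma 6 (transport on heads).** *Let $\nu=\psi_yq_y$ and $y'=y+\eta s_1\mathbf e^\theta+s_2\mathbf e^m$. Then $\mathsf H(\Phi_y\#\nu,\Phi_{y'}\#\nu)\le C|s|$, where $s=(s_1,s_2)$.*

*Proof.* We may assume that $\alpha\in\mathcal K_r$. Since $\mathsf H\le\sqrt2$, we may also assume that $|s|$ is below a small constant. For $t\in[0,1]$, let $\alpha_t\in\mathcal K_{r+1}$ be $\alpha$ with $m$ replaced by $m+ts_2$. Using the parameters $\alpha_t$, define

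$$\Psi_t(z)=(U-\pi ts_1,\ m_3,\ v_3),\qquad Z_t=-\zeta_{\alpha_t,\kappa/4}\,(\partial_z\Psi_t)^{-1}\partial_t\Psi_t.$$

The vector field $Z_t$ is smooth and compactly supported. By compactness of the parameter set, $\|Z_t\|_{C^1}\le C|s|$. Let $\mathcal T_t$ be its flow.

For small $|s|$, uniform continuity of $\mathcal J$ keeps a flow line that starts in $\mathcal G_{\kappa/2}(\alpha)$ inside $\mathcal G_{\kappa/4}(\alpha_t)$. The cutoff equals one there, so $\Psi_t(\mathcal T_tz)$ is constant in $t$. Extend $\mathcal T_t$ by the identity on the other gradient entries. Then $\Phi_{y'}\circ\mathcal T_1=\Phi_y$ on the support of $\nu$. The distance to be bounded is thus at most $\mathsf H(\mathcal T_1\#\nu,\nu)$.

Let $f=\zeta_{\alpha,\kappa}\sqrt{q_y}$, so that $f^2=\nu$. The operators $\mathcal U_tf=(f\circ\mathcal T_t)\sqrt{\det D\mathcal T_t}$ are isometries of $L^2$, and

$$\partial_t\,\mathcal U_tf=\mathcal U_t\big(Z_t\cdot\nabla_zf+\tfrac12f\operatorname{div}Z_t\big).$$

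Therefore

$$\mathsf H(\mathcal T_1\#\nu,\nu)=\|\mathcal U_1f-f\|_2\le C|s|\,(1+\|\nabla_zf\|_2).$$

It remains to bound $\nabla_zf$. We have

$$\partial_{z_k}\log q_y=\frac{\partial_{g_i}p_k}{p_k}+\sum_{l>k}\frac{\partial_{\theta_i}p_l}{p_l}\,\partial_{z_k}\theta_{l-1,i}.$$

On the support of $f$, the derivatives $\partial_{z_k}\theta_{l-1,i}$ and $\nabla\zeta_{\alpha,\kappa}$ are bounded by a constant. Condition (N) then gives $\|\nabla_zf\|_2\le C$. ∎

**Counting heads.** Let $V(x)=1+(|m_i|+\sqrt{v_i})/(48B)$. By (1),

$$|m_{k,i}|+\sqrt{v_{k,i}}\le\sqrt{\beta_2}\,\big(|m_{k-1,i}|+\sqrt{v_{k-1,i}}\big)+2|g_{k,i}|.\tag{6}$$

It follows that $\mathbb EV(X_k)\le CV(x)$ for all $k$. The same bound holds when the gradients have any density $q^w$ of Lemma 4.

**Lemma 7 (many heads).** *Let $S_j$ be the number of heads in the first $j$ blocks from $x$. There are constants $b,c_0>0$ such that $\Pr(S_J<bJ)\le e^{-3c_0J}V(x)$.*

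*Proof.* Consider one block from $y$, and let $\chi\in\{0,1\}$ indicate heads. By (6),

$$\mathbb E\big[2^{-\chi}V(\Phi_y)\big]\le\mathbb E2^{-\chi}+\tfrac18+\gamma\,(V(y)-1).$$

If $|m_i|+\sqrt{v_i}\le r$ at $y$, Lemma 5 gives $\mathbb E2^{-\chi}\le3/4$. Otherwise, the choice of $r$ gives $(\bar\gamma-\gamma)(V(y)-1)\ge1/4$. In both cases the right side is at most $\frac78+\bar\gamma(V(y)-1)\le\bar\gamma V(y)$.

Iterating yields $\mathbb E2^{-S_J}\le\bar\gamma^JV(x)$. Apply Markov's inequality with $b>0$ so small that $2^b\bar\gamma<1$. ∎

### A.3 Smoothing over many blocks

Let $P$ be the transition kernel of $N=3J$ consecutive updates in the window. Put

$$\Lambda=\frac1{\eta\sqrt N},\qquad\tau=e^{-c_0N}.$$

Since $N\eta\le T$, we have $\sqrt N\le T\Lambda$.

**Lemma 8 (absorbing a shift).** *For every state $x$ and all real $\delta,w$,*

$$\mathrm{TV}\big(P(x,\cdot),P(x+\delta\mathbf e^\theta,\cdot)\big)\le C\Lambda|\delta|+\tau V(x),\tag{7}$$

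$$\mathrm{TV}\big(P(x,\cdot),P(x+w\sqrt{v_i}\,\mathbf e^m,\cdot)\big)\le CN|w|(1+\sqrt{v_i})+\tau V(x).\tag{8}$$

*Proof of (7).* Index the states by blocks. Let $X$ start from $x$, and let $X'$ start from $x+\delta\mathbf e^\theta$. Let $\pi_j$ be the decay factor of block $j$, and put $J_0=\lceil bJ\rceil$. Using the coins of $X'$, define

$$\delta_j=\pi_1\cdots\pi_j\,\delta\,(1-S_j/J_0)_+,\qquad Y_j=X'_j-\delta_j\mathbf e^\theta.$$

Then $Y_0=x$. By Lemma 7, $Y_J=X_J'$ except with probability at most $\tau V(x)$.

Compare $Y$ and $X$, each together with its coins, after a common past that ends at $y$. The next block of $X'$ starts from $\bar y=y+\delta_{j-1}\mathbf e^\theta$, and $\psi_{\bar y}=\psi_y$. On tails, $\delta_j=\pi_j\delta_{j-1}$. On heads, $\delta_j=\pi_j(\delta_{j-1}-\Delta)$, where $\Delta$ is determined by the past and $|\Delta|\le|\delta|/J_0$. The conditional laws of the next state are therefore as follows.

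| | Tails | Heads |
|---|---|---|
| $X_j$ | $\Phi_y\#\big((1-\psi_y)q_y\big)$ | $\Phi_y\#(\psi_yq_y)$ |
| $Y_j$ | $\Phi_y\#\big((1-\psi_y)q_{\bar y}\big)$ | $\Phi_{y+\Delta\mathbf e^\theta}\#(\psi_yq_{\bar y})$ |

Replacing $q_{\bar y}$ by $q_y$ costs at most $C|\delta|$ in $\mathsf H$, by Lemma 4. Removing $\Delta$ then costs at most $C|\delta|/(\eta J_0)$, by Lemma 6. Since $J\eta\le T$, the sum is at most $C|\delta|/(\eta J)$. Over $J$ blocks, the Hellinger distance is at most $C|\delta|/(\eta\sqrt J)$. This proves (7).

*Proof of (8).* Let $f$ be a measurable function of the final state with values in $[0,1]$. Let $f_j$ be its conditional expectation given the state after $j$ blocks. Put $\omega=|w|(1+\sqrt{v_i})$.

Let $y,y'$ be the states reached from the two starts after $j-1$ blocks of common gradients. By (5), they satisfy the hypothesis of Lemma 6 with $|s|\le C\omega$. By (5) and Lemma 4, $\|q_y-q_{y'}\|_1\le C\omega$. Replace $q_{y'}$ by $q_y$, and apply Lemma 6 to the heads part. This gives

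$$|f_{j-1}(y')-f_{j-1}(y)|\le C\omega+\int(1-\psi_y)\,q_y\,\big|f_j(\Phi_{y'})-f_j(\Phi_y)\big|\,dg.$$

Iterating bounds the initial difference by $CJ\omega+\Pr(S_J=0)$. Lemma 7 finishes the proof. ∎

### A.4 Second-order expansion and proof of Theorem 1

For $n<9$, inequality (3) holds once $C$ is large enough. Otherwise, let $N=3\lfloor n/9\rfloor$, so that $n/6\le N\le n/3$. Both runs have the same Markov transitions, so it suffices to compare the laws of $X_{3N}$. Fix a measurable $f$ with values in $[0,1]$, and put

$$F_k(x)=\mathbb E[f(X_{3N})\mid X_k=x].$$

**One derivative from the last segment.** By (7),

$$|F_{2N}(x+\delta\mathbf e^\theta)-F_{2N}(x)|\le C\Lambda|\delta|+\tau V(x).$$

The function $V$ is constant along $\mathbf e^\theta$. Convolve $F_{2N}$ in that direction with a fixed smooth, compactly supported probability density, rescaled to width $\tau V(x)/\Lambda$. The result $\widetilde F$ takes values in $[0,1]$. With a prime denoting $\partial_{\theta_i}$, it satisfies

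$$|\widetilde F-F_{2N}|\le C\tau V,\qquad|\widetilde F'|\le C\Lambda.$$

For the second bound, subtract $F_{2N}(x)$ inside the convolution with the differentiated kernel, whose integral is zero.

**A second derivative from the middle segment.** Let $P$ be the kernel from update $N$ to update $2N$, and let $\pi$ be the product of its decay factors. By (6), $|P\widetilde F-F_N|\le C\tau V$.

Let $X(g)$ be the endpoint from $x$, and let $q^\delta$ be the gradient density from $x+\delta\mathbf e^\theta$. Lemma 4 applies with $\bar a=1$. We have

$$P\widetilde F(x+\delta\mathbf e^\theta)=\int q^\delta\widetilde F(X)\,dg+\pi\int_0^\delta\!\!\int q^\delta\,\widetilde F'(X+\pi s\mathbf e^\theta)\,dg\,ds.$$

The first term is $P\widetilde F(x)+\delta\int\dot q^0\widetilde F(X)\,dg+O(N\delta^2)$.

In the inner integral of the second term, replacing $q^\delta$ by $q^s$ costs $O(\Lambda\sqrt N|\delta|)$. That integral then equals $P(\widetilde F')(x+s\mathbf e^\theta)$. By (7), this differs from $P(\widetilde F')(x)$ by $O(\Lambda^2|\delta|+\Lambda\tau V(x))$.

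Set $F^\flat(x)=\int\dot q^0\widetilde F(X)\,dg+\pi P(\widetilde F')(x)$. Using $\sqrt N\le T\Lambda$, we obtain $|F^\flat|\le C\Lambda$ and

$$F_N(x+\delta\mathbf e^\theta)=F_N(x)+\delta F^\flat(x)+O\big(\Lambda^2\delta^2+(1+\Lambda|\delta|)\,\tau V(x)\big).\tag{9}$$

**The reset in the first segment.** Let $x$ have the source values of $m_i$ and $v_i$, with all other entries arbitrary. Put $x^w=x+w\sqrt{v_{0,i}}\,\mathbf e^m$ for $|w|\le2\sqrt{C_\star}$. By (5),

$$F_0(x^w)=\int q^w\,F_N\big(X_N+wa_N\mathbf e^\theta+w\beta_1^N\sqrt{v_{0,i}}\,\mathbf e^m\big)\,dg,$$

where $q^w$ is now the density of Lemma 4 with $\bar a=C\eta$.

Since $v_{N,i}\ge\beta_2^Nv_{0,i}$, inequality (8) removes the $\mathbf e^m$ term at a cost of at most $CN\rho^N+\tau V(X_N)$. Next apply (9) with $\delta=wa_N$, for which $\Lambda|\delta|\le C|w|/\sqrt N$. Because $\int q^wV(X_N)\,dg\le C$, we get

$$F_0(x^w)=\int q^w\big[F_N(X_N)+wa_NF^\flat(X_N)\big]dg+O\big(w^2/N+e^{-cN}\big).$$

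Now expand $q^w$ by Lemma 4, to first order in the first summand and to zeroth order in the second. The errors are $O(N\eta^2w^2)$ and $O(\sqrt N\eta^2\Lambda w^2)$. Both are $O(w^2/N)$, since $\eta\le T/N$. Therefore

$$F_0(x^w)=F_0(x)+w\,\Gamma(x)+O\big(w^2/N+e^{-cN}\big),\tag{10}$$

where

$$\Gamma(x)=\int\big[\dot q^0F_N(X_N)+q^0a_NF^\flat(X_N)\big]dg,\qquad|\Gamma(x)|\le C(\eta\sqrt N+\eta\Lambda)\le\frac C{\sqrt N}.$$

**Summing over coordinates.** Replace the entries of $m_0$ by those of $\widehat m$ one at a time. At stage $i$, the variable $W_i$ is independent of the current state $x$. By (10), that stage changes $\mathbb EF_0$ by at most

$$C\big(|\mathbb EW_i|/\sqrt N+\mathbb EW_i^2/N+e^{-cN}\big).$$

Summing over $i$ and taking the supremum over $f$ proves (3).

**Loss at every horizon.** For $h>T/\eta$, apply (3) with $n=\lfloor T/\eta\rfloor\ge T/(2\eta)$.

For $h\le T/\eta$, the expected loss from $x^w$ is $\int q^wL(\theta_h+wa_h\mathbf e_i)\,dg$, where $q^w$ covers $h$ updates. By Taylor's theorem and Lemma 4, it equals

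$$\int q^0L(\theta_h)\,dg+w\,\Gamma_h(x)+O\big(w^2\eta^2(h+1)\big),\qquad|\Gamma_h(x)|\le C\eta(\sqrt h+1).$$

The same replacement argument bounds the loss difference by $C\sum_i(\sqrt\eta\,|\mathbb EW_i|+\eta\,\mathbb EW_i^2)$. This proves (4). ∎

## B Proof of the Lower Bounds

Let $\varphi$ be the standard normal density. Constants in this appendix may depend on the betas, $\epsilon$, $v_0$ and $\mu$.

### B.1 A ridge: Theorem 2(a)

**The model.** Take

$$p(g\mid\theta)=\varphi(g)\big(1-\tfrac12\tanh\theta\,\tanh g\big).$$

This density satisfies (N). Its mean is the derivative of $-c_1\log\cosh\theta$, where $c_1=\frac12\int g\tanh(g)\,\varphi(g)\,dg$. The law of $|g|$ does not depend on $\theta$, and

$$\Pr\big(g<0\ \big|\ |g|,\theta\big)=\tfrac12\big(1+\tfrac12\tanh\theta\,\tanh|g|\big).$$

We may therefore draw all magnitudes first, which fixes every $v_k$. The signs are then generated from independent uniform variables.

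**Monotonicity.** Give two runs the same $v$, the same magnitudes and the same uniform variables. If $\theta\ge\theta'$ and $m\le m'$, then the next gradients satisfy $g\le g'$, so both inequalities persist. Hence

$$F^h(\theta,m,v)=\mathbb E[\tanh\theta_h\mid X_1=(\theta,m,v)]$$

is nondecreasing in $\theta$ and nonincreasing in $m$.

**Escape.** We claim that there is a constant $K$ such that, for small $\eta$ and every covered state with $\theta\ge K\sqrt\eta$,

$$\liminf_{h\to\infty}F^h(\theta,m,v)\ge1/2.\tag{11}$$

By symmetry, this also gives $\limsup_hF^h\le-1/2$ when $\theta\le-K\sqrt\eta$.

Condition on the magnitudes and put

$$\omega_j=\sum_{k\ge j}\frac{A_k\beta_1^{k-j}}{\sqrt{v_k}+e_k}\le C\eta\min\{v_j^{-1/2},1\},\qquad y_j=\theta_j-\beta_1\omega_{j+1}m_j.$$

Coverage gives $|y_j-\theta_j|\le C\eta$. The identity $\omega_j=A_j/(\sqrt{v_j}+e_j)+\beta_1\omega_{j+1}$ gives, for $j\ge2$,

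$$y_j=y_{j-1}-(1-\beta_1)\omega_jg_j.$$

Since $v_j\ge(1-\beta_2)g_j^2$, the size $\Delta_j$ of this step is at most $C_1\eta\tanh|g_j|$ for a constant $C_1$. The step is upward with probability $(1+b_j)/2$, where $b_j=\frac12\tanh\theta_{j-1}\tanh|g_j|$.

With $x=\Delta_j/\sqrt\eta$, the conditional mean of $e^{-(y_j-y_{j-1})/\sqrt\eta}$ is $\cosh x-b_j\sinh x$. This is at most one if $b_j\ge\tanh(x/2)$, and hence if $\tanh\theta_{j-1}\ge C_1\sqrt\eta$.

Take $K=4\max\{C_1,1\}$. For small $\eta$, the last condition holds whenever $y_{j-1}\ge K\sqrt\eta/2$. Thus $e^{-y_j/\sqrt\eta}$, stopped when $y_j$ first falls below $K\sqrt\eta/2$, is a nonnegative supermartingale. The probability of stopping is at most $e^{-K/2+C\sqrt\eta}\le1/4$.

If the process never stops, $y_j$ converges almost surely in $(-\infty,\infty]$. Almost surely, infinitely many $j$ satisfy $g_j^2\ge\max\{1,v_1,g_2^2,\dots,g_{j-1}^2\}$. At these times $v_j\le g_j^2$, so $\Delta_j\ge c\eta$. The limit therefore cannot be finite. Hence $\theta_j\to+\infty$ with probability at least $3/4$, which proves (11).

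**Comparing the sources.** The first gradient $g$ has the same law from both sources. From $m_0=0$, it leads to a covered state $(\theta_0+\delta(g),m_1(g),v_1(g))$ with $|\delta(g)|\le C\eta$. From $m_0=-\mu$, the new momentum is smaller and the new weight is larger. When $|g|\le1$, the weight is larger by at least $c_2\eta$, for a constant $c_2>0$.

Let $f_g^h(\theta)=F^h(\theta+\delta(g),m_1(g),v_1(g))$. By monotonicity and $p\ge\varphi/2$, the gap $\Gamma_h(\theta_0)$ between the two expected losses satisfies

$$\Gamma_h(\theta_0)\ge\frac12\int_{-1}^1\varphi(g)\big[f_g^h(\theta_0+c_2\eta)-f_g^h(\theta_0)\big]dg.$$

Let $a=2K\sqrt\eta$. Since $f_g^h$ is nondecreasing,

$$\int_{-a}^a\big[f_g^h(\theta+c_2\eta)-f_g^h(\theta)\big]d\theta\ge c_2\eta\,\big[f_g^h(a)-f_g^h(-a+c_2\eta)\big].$$

For small $\eta$, (11) and its mirror image show that the bracket on the right has lower limit at least one as $h\to\infty$. Fatou's lemma gives $\int_{-a}^a\Gamma_h\,d\theta_0\ge c\eta$ for all large $h$. Hence $\Gamma_h(\theta_0)\ge c\eta/(2a)$ for some $\theta_0$, and this is a constant multiple of $\sqrt\eta$.

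REBUILD_M maps the source $m_0=-\mu$ to the source $m_0=0$. Any keep-$v$ rule returns the same law for both sources. The two consequences follow. ∎

### B.2 Three sources and one bit: Theorem 2(b)

Take $p(g\mid\theta)=\varphi(g)$. Given the magnitudes, $\theta_n=-m_0\bar a_n-Y$, where

$$\bar a_n=\sum_{k\le n}\frac{A_k\beta_1^k}{\sqrt{v_k}+e_k},\qquad Y=(1-\beta_1)\sum_{j\le n}g_j\sum_{k=j}^n\frac{A_k\beta_1^{k-j}}{\sqrt{v_k}+e_k}.$$

We have $0<\bar a_n\le C\eta$, and $\bar a_n\ge c\eta$ when $|g_1|\le1$. Since $v_k\ge\beta_2^{k-j}(1-\beta_2)g_j^2$, the variable $Y$ is conditionally a sum of $n$ independent symmetric terms, each bounded by $C\eta$.

Choose $s=C_2\eta\sqrt n$, with $C_2$ so large that $\mu\bar a_n\le s$ and the conditional variance of $Y$ is at most $s^2$. The conditional mean $\xi$ of $e^{-\mathrm iY/s}$ is then real and lies in $[1/2,1]$.

For the three sources, the values of $\mathbb Ee^{\mathrm i\theta_n/s}$ are $z_0=\mathbb E\xi$ and $z_\pm=z_0-u\mp\mathrm iu'$, where

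$$u=\mathbb E\big[\xi\,(1-\cos(\mu\bar a_n/s))\big]\asymp\frac1n,\qquad u'=\mathbb E\big[\xi\sin(\mu\bar a_n/s)\big]\asymp\frac1{\sqrt n}.$$

Two laws at total variation distance $\varepsilon$ give values of this expectation within $2\varepsilon$ of each other.

A keep-$v$ rule produces a single value, which is at distance at least $u'$ from $z_+$ or $z_-$. This gives the first bound.

A one-bit rule produces mixtures of two fixed laws, so its three values lie on a line. The triangle $z_0z_+z_-$ has area $uu'\asymp n^{-3/2}$ and longest side $O(n^{-1/2})$. Its minimal width, twice the area divided by the longest side, is therefore at least $c/n$. Every line is at least half that far from some vertex. This gives the second bound. ∎

## C Proof of Proposition 3

Fix a realization of $W$. Let $\theta_k(t)$ be the path started with first moment $m_0+t\sqrt{v_0}\,W$, for $t\in[0,1]$. Dots denote derivatives in $t$. Put

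$$M_k=\sup_t\max_{j\le k}\|\dot\theta_j\|,\qquad M_k'=\sup_t\max_{j\le k}\|\ddot\theta_j\|.$$

Suppose for now that the paths stay in the stated balls and that $v_{k,i}(t)\ge\underline v/2$. Apart from their initial terms, both moments are geometric averages of smooth functions of earlier weights. Hence

$$\|\dot m_k\|\le C(\beta_1^k+M_{k-1}),\qquad\|\dot v_k\|\le CM_{k-1},\qquad\|\ddot m_k\|+\|\ddot v_k\|\le C(M_{k-1}^2+M_{k-1}').$$

The update $u_k=m_k/(\sqrt{v_k}+e_k)$ is linear in $m_k$, so $\ddot u_k$ contains no term in $\dot m_k^2$. Therefore

$$\|\dot u_k\|\le C(\beta_1^k+M_{k-1}),\qquad\|\ddot u_k\|\le C(\beta_1^kM_{k-1}+M_{k-1}^2+M_{k-1}').$$

Summing the weight recursion gives $M_h\le C\eta+C\eta\sum_{k\le h}M_{k-1}$. By Gronwall's inequality, $M_h\le C\eta$ for $h\le T/\eta$. The weights and the second moments thus stay within $C\eta$ of those of FULL. For small $\eta$, induction on $k$ justifies the provisional assumption.

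The second derivatives then satisfy

$$M_h'\le C\eta^2+C\eta\sum_{k\le h}M_{k-1}',$$

so $M_h'\le C\eta^2$. Taylor's theorem yields

$$\Delta L_h=\nabla L(\theta_h^F)^\top\dot\theta_h(0)+O(\eta^2).$$

The vector $\dot\theta_h(0)$ is a deterministic linear function of $W$, with operator norm $O(\eta)$. This gives the sure bound, and taking expectations gives the second bound. ∎
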